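# Confidence curves for the false discovery proportion beyond forests: near-quadratic lower bounds for monotone algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Durand (2025) showed that, for a reference family with a forest structure of depth $H$, the post hoc bounds $V^*_{\mathfrak R}(S_1),\dots,V^*_{\mathfrak R}(S_m)$ along a nested path can all be computed in time $O(Hm)$. We study how much of this gain survives when the regions are overlapping intervals. Our main bounds are unconditional and concern monotone programs: recursions that combine the local bounds $\zeta_k$ by arbitrary nondecreasing operations and are correct for all values of the $\zeta_k$.

For at most $2m$ intervals, with each hypothesis in at most $H$ of them, the worst-case cost of the curve in this model is $m\min(H^2,m)$, up to logarithmic factors. The lower bound already holds for sliding windows of two lengths, and for a union of three forests. For general families of $m$ intervals and an additive error $\Delta\le\sqrt m$, the worst-case cost is $m^2/\Delta$, again up to logarithmic factors.

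For unrestricted algorithms, two forests of intervals can be handled in time $m^{3/2}\log^{O(1)}m$, whereas time $O(m^{2-\varepsilon})$ for three would refute the $k$-cycle hypothesis.

## 1 Introduction

A post hoc bound limits the number of false discoveries in all selection sets simultaneously, so the set may be chosen after seeing the data (Genovese and Wasserman, 2006; Goeman and Solari, 2011). Blanchard et al. (2020) build such bounds from a reference family $\mathfrak R=(R_k,\zeta_k)_{k\in\mathcal K}$. If, with probability at least $1-\alpha$, each region $R_k\subseteq\{1,\dots,m\}$ contains at most $\zeta_k$ true null hypotheses, then on the same event every set $S$ contains at most

$$V^*_{\mathfrak R}(S)=\max\big\{|A| : A\subseteq S,\ |A\cap R_k|\le\zeta_k\text{ for all }k\in\mathcal K\big\}\tag{1}$$

of them. Dividing by $|S|$ bounds the false discovery proportion.

Computing (1) is NP-hard in general. Durand et al. (2020) gave a fast recursion for forests, in which any two regions are nested or disjoint. Durand (2025) then treated the whole curve $t\mapsto V^*_{\mathfrak R}(S_t)$, where $S_t$ gains one hypothesis at each step. His algorithm runs in time $O(|\mathcal K|m)$, and more precisely $O(Hm)$ for a forest of depth $H$. For a forest, (1) is the rank function of a laminar matroid, so the data structure of Henzinger et al. (2023) also gives $O(m\log m)$. The whole curve thus costs little more than one of its values.

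It is natural to want the same for overlapping regions. When hypotheses are ordered along a chromosome or in time, a signal can straddle the boundaries of a fixed tree, and intervals are a natural choice (Meijer et al., 2015). Intervals also retain good properties of forests. Tran et al. (2026) extend the exactness of interpolation from forests to totally unimodular families, which include interval families. Moreover, a single value of (1) still takes nearly linear time.

We show that the fast computation of the curve does not extend. We work with monotone programs, a model that covers dynamic programming with minima, maxima, sums and rounding. In this model a forest curve costs $O(Hm\log m)$. For $O(m)$ intervals with overlap $H$, the worst-case cost is $m\min(H^2,m)$ up to logarithmic factors, even for sliding windows of two lengths or for three forests (Theorem 3.2). Once $H$ reaches $\sqrt m$, recomputing every value from scratch is therefore nearly optimal in this model. For general families of $m$ intervals and an additive error $\Delta\le\sqrt m$, so is computing only every $\Delta$-th value (Theorem 3.3).

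The closest earlier results are conditional lower bounds for shortest paths in changing graphs. Probst Gutenberg et al. (2020) derive them from cycle detection, and Saha et al. (2024), following Jin and Xu (2022), from 4-clique problems. We borrow their moving source and sink, and their enumeration of two clique vertices in nested loops. Those reductions use general graphs. Here the graph is imposed by (1): it has free backward moves, and it changes only by the selection of one hypothesis. The main work is to encode the reductions under these constraints, with two window lengths or three forests.

To obtain unconditional bounds, we adapt the argument of Nechiporuk (1969), Mehlhorn (1979) and Pippenger (1980) for Boolean sums to the monotone real circuits of Pudlák (1997) and Haken and Cook (1999).

Section 2 fixes the notation, Section 3 states the results and Section 4 describes the hard families. Section 5 concludes, and the proofs are gathered in Section 6.

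## 2 Notation and model of computation

### 2.1 Reference families and paths

Regions are distinct and nonempty, and $\zeta_k\in\{0,\dots,|R_k|\}$. A region with $\zeta_k=|R_k|$ imposes no constraint in (1). We write $V^*$ for $V^*_{\mathfrak R}$. As in Durand (2025), the statistical calibration of the $\zeta_k$ is left unspecified.

A *path* is a sequence $S_t=\{i_1,\dots,i_t\}$, $0\le t\le m$, where $(i_1,\dots,i_m)$ is a permutation of the hypotheses. Any increasing sequence of sets can be completed into a path. By (1), $V^*(S_t)-V^*(S_{t-1})\in\{0,1\}$.

We write $[n]=\{0,\dots,n-1\}$ and $x_+=\max(x,0)$. Logarithms are in base 2.

### 2.2 Regions with an interval structure

In an *interval family*, each region has the form $R_k=\{u_k+1,\dots,v_k\}$. Every forest takes this form after relabeling the hypotheses. The *windows of length $\ell$* are all the intervals with $\ell$ elements. The *overlap* of a family is the largest number of regions containing the same hypothesis. For a forest, it is the depth.

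Let $G_S$ be the directed graph on the nodes $0,\dots,m$ with:

- a forward arc $i-1\to i$ of weight $\mathbf 1\{i\in S\}$ for each hypothesis $i$;
- a backward arc $i\to i-1$ of weight $0$ for each hypothesis $i$;
- an arc $u_k\to v_k$ of weight $\zeta_k$ for each region.

The following is the classical duality for difference constraints.

**Lemma 2.1.** For an interval family, $V^*(S)$ is the distance from $0$ to $m$ in $G_S$.

### 2.3 Monotone programs

**Definition 2.2.** Fix the regions and the path. A *monotone program* is a finite list of real functions of $\zeta=(\zeta_k)_{k\in\mathcal K}$, called terms. The first terms are the coordinates $\zeta_k$. Every other term has the form $\Phi(g_1,\dots,g_r)$, where $g_1,\dots,g_r$ are earlier terms and $\Phi:\mathbb R^r\to\mathbb R$ is nondecreasing in each argument. Constants are allowed, with $r=0$. The *cost* is the total number of arguments.

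For an integer $\Delta\ge1$, the program has *accuracy $\Delta$* if for each $t$ it contains a term $g$ such that

$$V^*(S_t)\le g<V^*(S_t)+\Delta\qquad\text{for all }\zeta .$$

We denote by $\mathsf C_\Delta$ the least cost of such a program. An exact program has accuracy 1.

The program may depend on the regions and the path in any way, at no cost. The functions $\Phi$ may be arbitrarily complicated. What the model excludes is non-monotone use of $\zeta$, such as subtracting two terms or general branching on a comparison.

**Remark 2.3.** The counter algorithm of Durand (2025) branches on comparisons, but its complexity is achieved in this model up to a logarithm. The recursion of Durand et al. (2020) assigns to each region the minimum of $\zeta_k$ and a sum over its children. Arrange each sum as a balanced binary tree. Selecting one more hypothesis then changes $O(H\log m)$ intermediate values. Hence $\mathsf C_1=O(Hm\log m)$ for every forest of depth $H$ and every path.

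## 3 New bounds

### 3.1 Computing a curve with interval regions

**Proposition 3.1.** Consider an interval family with overlap at most $H$, where $H\ge1$, and any path.

1. One value $V^*(S)$ is computed exactly by a monotone program of cost $O((m+|\mathcal K|)\log m)$. Consequently, for $1\le\Delta\le m$,
$$\mathsf C_\Delta=O\Big((m+|\mathcal K|)\,\frac m\Delta\,\log m\Big).$$
2. The whole curve is computed exactly by a monotone program of cost $O((m+|\mathcal K|)H^2\log m)$.

These programs use only minima and sums. The proof is given in Section 6.1.

### 3.2 Lower bound for the exact curve

**Theorem 3.2 (Cost of a curve).** There are absolute constants $c_0,c_1>0$ such that the following holds for all integers $m\ge H\ge c_1$.

1. There are two lengths whose windows together have overlap at most $H$, and a path, for which
$$\mathsf C_1\ge c_0\,\frac{m\min(H^2,m)}{\log^4H}.$$
2. There is a union of three forests of intervals with overlap at most $H$, and a path, for which
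$$\mathsf C_1\ge c_0\,\frac{m\min(H^2,m)}{\log^6H}.$$

Both families have at most $2m$ regions.

For such families, Proposition 3.1 gives $\mathsf C_1=O(m\min(H^2,m)\log m)$. Both bounds are therefore sharp up to logarithmic factors. For $H\ge\sqrt m$, the first family has values that cost $O(m\log m)$ each, while its curve costs $\Omega(m^2/\log^4m)$.

### 3.3 Lower bound for an approximate curve

When a curve is too expensive, one can evaluate it on a grid and round up between grid points. For general interval families, monotone programs cannot do substantially better.

**Theorem 3.3 (Cost of an approximation).** There are absolute constants $c_0,c_1>0$ such that the following holds. Let $m,K,\Delta$ be positive integers with $c_1\le m/\Delta\le K\le(m/\Delta)^2$. Then there is a family of at most $K$ intervals, and a path, for which

$$\mathsf C_\Delta\ge c_0\,\frac{Km}{\Delta\log^4(m/\Delta)}.$$

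When $K\ge m$, this matches Proposition 3.1 up to logarithmic factors. Taking $\Delta=1$ shows that the order $|\mathcal K|m$ is needed throughout the range $m\le|\mathcal K|\le m^2$. Taking $K=m$ shows that an error as large as $\sqrt m$ still leaves a cost of $\Omega(m^{3/2}/\log^4m)$.

Theorems 3.2 and 3.3 are proved in Section 6.6.

### 3.4 Unrestricted algorithms

The same constructions give information about all algorithms. The *$k$-cycle hypothesis* asserts that for every $\varepsilon>0$ there is a $k$ for which no randomized algorithm detects directed cycles of length $k$, in graphs with $E$ arcs, in time $O(E^{2-\varepsilon})$ (see Probst Gutenberg et al., 2020).

**Theorem 3.4.**

1. If the regions are intervals that form at most two forests, or intervals of a single length, the curve can be computed in time $m^{3/2}\log^{O(1)}m$.
2. Suppose that the curve can be computed in time $O(m^{2-\varepsilon})$, with $0<\varepsilon<1$, for all unions of three forests of intervals. Then for every fixed $k\ge3$, directed $k$-cycles can be detected in randomized time $O((E\log E)^{2-\varepsilon})$, so the $k$-cycle hypothesis is false.
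3. Suppose that the curve can be computed in time $T(m)$ for the windows of any two lengths. Then a 4-clique in a graph with $n$ vertices can be detected in time $T(704n^2)+O(n^2)$.

Part 1 is an application of the planar algorithm of Das et al. (2022). Under the $k$-cycle hypothesis, three is thus the smallest number of interval forests that forces the exponent 2. By part 3, time $O(m^{2-\varepsilon})$ for two window lengths would give a polynomial improvement on $n^4$ for 4-cliques. To our knowledge, this has only been achieved through fast matrix multiplication. The proof is given in Section 6.7.

## 4 Construction of the hard families

### 4.1 Boards

We first show how a value of $V^*$ can decide whether two points of a network are connected.

**Definition 4.1.** A *board* has nodes $0,\dots,N$, split into consecutive *rows*. Some nodes are *pins*, and the first and last nodes of a row are never pins. The board has a set of *wires* $(u,v)$, each going from a pin of one row to a pin of the next. There are two optional features.

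- Some rows are *gate rows*, and the others are *ordinary*. The pins of a gate row come in pairs $(u,u+1)$, called *gates*, separated from each other by non-pins. No wire leaves the entry $u$, and no wire enters the exit $u+1$.
- Some wires are *short*. If $(u,v)$ is short, then $u$ lies in an ordinary row, and $u+1$ and $u+2$ are non-pins of that row.

Fix $\Delta\ge1$. Split $2\Delta N$ hypotheses into consecutive *cells* $1,\dots,N$ of size $2\Delta$, with cell $y$ lying between nodes $y-1$ and $y$. Declare each wire *live* or *cut*. It then defines a region and a local bound:

| Wire $(u,v)$ | Region | $\zeta$ if live | $\zeta$ if cut |
|---|---|---|---|
| not short | cells $u+1,\dots,v$ | $\Delta(v-u)$ | $\Delta(v-u+1)$ |
| short | cells $u+2,\dots,v$ | $\Delta(v-u-2)$ | $\Delta(v-u-1)$ |

These values are admissible because $v-u\ge3$. Distinct wires give distinct regions.

A *state* of the board consists of:

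- two pins $f<f'$ in ordinary rows, such that all gate rows and short wires lie strictly between these two rows;
- a sign $\theta_r\in\{-1,1\}$ for each gate row $r$;
- a status, *open* or *closed*, for each gate, with all gates open in the rows of sign $1$.

The *selection* of the state is the union of all cells except the cells $y\le f$, the cells $y>f'$, and the cell $u+1$ of each open gate $(u,u+1)$ in a row of sign $-1$. A *route* is a walk that moves forward through live wires and open gates.

**Proposition 4.2.** Let $S$ be the selection of a state, and put $\tau=\Delta(f'-f+\sum_r\theta_r)$. If there is a route from $f$ to $f'$, then $V^*(S)=\tau$. Otherwise $V^*(S)\ge\tau+\Delta$.

Any board can be redrawn with three forests. The next lemma does this by radix sorting, in the spirit of the three-page layouts of graph subdivisions of Dujmović and Wood (2005).

**Lemma 4.3.** Suppose that at most $w$ wires join any two consecutive rows, where $w\ge2$. One can insert $O(\log w)$ ordinary rows of at most $w+2$ nodes between any two consecutive rows, and replace each wire by a chain of non-short wires through its own new pins, so that the regions split into three forests. The new family has overlap at most $2w$, and has at most twice as many regions as there are new pins.

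### 4.2 Illustration on a small example

Take $\Delta=1$, rows $\{0,1,2,3\}$ and $\{4,5,6,7\}$, pins $1,2,5,6$, and live wires $(1,5)$, $(2,5)$, $(2,6)$. The three regions are $\{3,\dots,10\}$, $\{5,\dots,10\}$ and $\{5,\dots,12\}$, with local bounds $4$, $3$ and $4$.

The state $(f,f')=(2,5)$ selects $S=\{5,\dots,10\}$. There is a route, and indeed $V^*(S)=3=f'-f$.

The state $(1,6)$ selects the larger set $S=\{3,\dots,12\}$. There is no route from $1$ to $6$. Accordingly, the set $A=\{3,4,5,6,11,12\}$ is feasible in (1), so $V^*(S)\ge6>f'-f$.

Moving $f$ to the left and $f'$ to the right only enlarges the selection. One path can therefore ask many different connectivity questions.

### 4.3 Testers

Let $n,D\ge2$. The *data* of a tester are subsets $B_a,C_a\subseteq[n]$ for $a\in[n]$, and $B'_d,C'_d\subseteq[n]$ for $d\in[D]$.

**Definition 4.4.** A *tester* for these data is a board with $n^2$ distinguished wires, called *switches* and indexed by $(b,c)\in[n]^2$, and with states $\sigma(d,a)$ for $(d,a)\in[D]\times[n]$. All other wires are live. We require two properties.

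- The selections increase with $(d,a)$ in lexicographic order.
- In state $\sigma(d,a)$, there is a route from $f$ to $f'$ if and only if some live switch $(b,c)$ satisfies
$$b\in B_a\cap B'_d\quad\text{and}\quad c\in C_a\cap C'_d.\tag{2}$$

**Proposition 4.5.** For any data, there are testers of the following kinds.

1. A tester with $N\le40nD$ and at most $3n^2+10nD$ wires.
2. If $D=n$, a tester with $N\le352n^2$ in which every region has $22n$ or $22n+2$ cells.
3. If $D=n$, a tester with $N=O(n^2\log n)$ whose regions form three forests, number at most $2N$, and have overlap at most $6n$.

For suitable data, the questions (2) have so little in common that a monotone program can share almost no work between them.

**Proposition 4.6.** Let $s=\lceil2\log(2n+2D)\rceil^2$, and assume $n^2\ge1024s$. There are data with the following property. Place $q\ge1$ copies of any tester for these data side by side, with cells of size $2\Delta$, and add any further hypotheses and regions. Then some path satisfies

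$$\mathsf C_\Delta\ge\frac{q\,n^3D}{1024\,s^2}.$$

## 5 Conclusion

For forests, a whole confidence curve costs little more than one value. For sliding windows of two lengths, or for three forests of intervals, one value remains cheap, but a monotone program may need almost the work of $m$ separate evaluations. In this model, the factor $H$ in the forest bound becomes $\min(H^2,m)$, up to logarithms.

These are worst-case statements about programs that accept every $\zeta$. They leave room for faster methods on the values typically produced by one calibration rule. Outside the monotone model, our hardness results are reductions, not unconditional lower bounds.

Two questions remain open. For two forests of intervals, we only know that the optimal exponent lies between $1$ and $3/2$. For two window lengths, fast matrix multiplication might allow an exponent below $2$.

## 6 Proofs

### 6.1 Proofs of Lemma 2.1 and Proposition 3.1

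**Lemma 2.1.** If $A$ is feasible in (1), the counts $y_j=|A\cap\{1,\dots,j\}|$ increase along each arc of $G_S$ by at most its weight. So $|A|$ is at most the distance from $0$ to $m$.

Conversely, let $y_j$ be the distance from $0$ to $j$. These integers satisfy the same inequalities. In particular $0\le y_j-y_{j-1}\le\mathbf 1\{j\in S\}$. The set $\{j:y_j-y_{j-1}=1\}$ is then feasible and has size $y_m$. ∎

**Proposition 3.1, part 1.** The distances satisfy $y_0=0$ and

$$y_j=\min\Big(y_{j-1}+\mathbf 1\{j\in S\},\ \min_{k:\,j\in R_k}(y_{u_k}+\zeta_k)\Big).$$

The inequality $\le$ holds because backward arcs are free. For $\ge$, consider the first arc of a shortest walk to $j$ that ends at a node $\ge j$.

Split each $R_k$ into $O(\log m)$ dyadic intervals. For each dyadic interval $I$ that is used, let $\mu_I$ be the minimum of $y_{u_k}+\zeta_k$ over the regions using $I$. This involves only values $y_u$ with $u<\min I$. The inner minimum above is the minimum of $\mu_I$ over the $O(\log m)$ used intervals that contain $j$. This gives the cost of one value.

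For accuracy $\Delta$, report at time $t$ the value $V^*(S_{t'})$, where $t'=\min(\Delta\lceil t/\Delta\rceil,m)$. It exceeds $V^*(S_t)$ by between $0$ and $\Delta-1$, and only $\lceil m/\Delta\rceil$ evaluations are needed.

**Part 2.** Start from the graph with forward arcs of weight 1 and backward arcs of weight 0. Insert the region arcs one by one. Then insert an arc $i_t-1\to i_t$ of weight 0, for $t=m,\dots,1$. By Lemma 2.1, the successive distances from $0$ to $m$ give the curve in reverse order. It suffices to process each insertion at cost $O(H^2\log m)$.

Halve the node set recursively into segments, down to single nodes. For a segment $I$, consider the at most three cuts between consecutive nodes that bound or halve $I$. Let $Z_I$ consist of the nodes of $I$ that are endpoints of an arc of $G_S$ crossing one of these cuts, together with $I\cap\{0,m\}$. This set does not depend on $S$. At most $H$ region arcs cross a cut, so $|Z_I|=O(H)$. If $J$ is a half of $I$, then $Z_I\cap J\subseteq Z_J$.

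We maintain the distances $\operatorname{dist}_I(u,v)$, for $u,v\in Z_I$, in the current graph restricted to $I$. Initially they are the constants $(v-u)_+$.

To insert an arc $x\to y$ of weight $\omega$, visit the segments containing $x$ from the smallest to the largest, starting from $\operatorname{dist}_{\{x\}}(x,x)=0$. If $J$ is the half of $I$ containing $x$, then

$$\operatorname{dist}_I(u,x)=\min_{z\in Z_I\cap J}\big(\operatorname{dist}_I(u,z)+\operatorname{dist}_J(z,x)\big),\qquad u\in Z_I.$$

Indeed, take for $z$ the node at which a shortest walk last enters $J$, or $z=u$ if the walk stays in $J$. Compute $\operatorname{dist}_I(y,v)$ symmetrically. For each segment containing both $x$ and $y$, the new distance is

$$\min\big(\operatorname{dist}_I(u,v),\ \operatorname{dist}_I(u,x)+\omega+\operatorname{dist}_I(y,v)\big).$$

Other segments are unaffected. Each of the $O(\log m)$ visited segments costs $O(H^2)$. ∎

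### 6.2 Proof of Proposition 4.2

The selection and the regions are unions of cells. In Lemma 2.1 we may therefore keep only the cell boundaries $0,\dots,N$ as nodes. Give an arc $y\to z$ of weight $\omega$ the *length* $\omega/\Delta-(z-y)$. The lengths are:

- $1$ for a forward arc across a selected cell, and $-1$ across an unselected cell;
- $1$ for a backward arc;
- $\mathbf 1\{\text{cut}\}$ for the arc $u\to v$ of a non-short wire;
- $\mathbf 1\{\text{cut}\}-1$ for the arc $u+1\to v$ of a short wire.

Then $V^*(S)/\Delta-N$ is the least length of a walk from $0$ to $N$.

**A potential.** Put $\theta_r=0$ for ordinary rows. For a node $y$ in row $r$, let

$$\psi(y)=\sum_{r'<r}\theta_{r'}+\lambda(y)\,\theta_r,$$

where $\lambda(y)$ is $0$ at a gate entry, $1$ at a gate exit, and $1/2$ elsewhere. Let $\beta(y)=1$ if a short wire starts at $y-1$, and $\beta(y)=0$ otherwise. Define

$$\varphi(y)=-\min(y,f)-(y-f')_++\psi(y)+\beta(y).$$

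The increments $\delta_y=\varphi(y)-\varphi(y-1)$ are as follows.

- If $y\le f$ or $y>f'$, then $\delta_y=-1$.
- If $(y-1,y)$ is a gate in row $r$, then $\delta_y=\theta_r$.
- If a short wire starts at $u$, then $\delta_{u+1}=1$ and $\delta_{u+2}=-1$.
- If $y-1$ and $y$ lie in different rows, then $|\delta_y|\le1$, and neither node is a pin.
- In all other cases, $|\delta_y|\le1/2$.

The *slack* of an arc $y\to z$ is its length plus $\varphi(y)-\varphi(z)$. Call an arc *tight* if its slack is zero.

Since $|\delta_y|\le1$, and $\delta_y=-1$ on every unselected cell, forward and backward arcs have nonnegative slack. The forward arc of a gate is tight exactly when the gate is open.

For a wire $(u,v)$ we have $\psi(u)=\psi(v)$ and $\beta(u)=\beta(v)=0$. Whether the wire is short or not, its arc has slack

$$\mathbf 1\{\text{cut}\}+\big[\min(v,f)-\min(u,f)\big]+\big[(v-f')_+-(u-f')_+\big].$$

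This is nonnegative. It vanishes exactly when the wire is live, $u\ge f$ and $v\le f'$.

Finally, $\varphi(N)-\varphi(0)=\tau/\Delta-N$. So $(V^*(S)-\tau)/\Delta$ is the least total slack of a walk from $0$ to $N$, and it is a nonnegative integer. It remains to show that a tight walk from $0$ to $N$ exists exactly when there is a route from $f$ to $f'$.

**If there is a route.** Walk forward from $0$ to $f$, follow the route, and walk forward from $f'$ to $N$. Traverse a short wire $(u,v)$ as $u\to u+1\to v$. All these arcs are tight.

**If there is no route.** Let $Y$ be the set of pins $\le f'$ reached by routes from $f$, including $f$ itself. Then $f'\notin Y$. Put

$$Y^+=\{0,\dots,f\}\cup Y\cup\{u+1:\ u\in Y\text{ starts a short wire}\}.$$

This set contains $0$ but not $N$. We check that no tight arc leaves it.

A tight wire arc leaving a node of $Y^+$ belongs to a live wire that starts in $Y$ and ends at a pin $\le f'$. It therefore ends in $Y$.

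Now consider forward and backward arcs. From a node $y<f$, they stay in $\{0,\dots,f\}$. From a node $u+1$, where $u$ starts a short wire, both have slack 2.

There remains a pin $u\in Y$, for which $f\le u<f'$. Its forward arc is tight only if $u$ starts a short wire or is the entry of an open gate. In both cases $u+1\in Y^+$. Its backward arc is tight only if $\delta_u=-1$, which forces $u=f$ or $u$ to be a gate exit. In the first case $u-1\in Y^+$. In the second, a route can reach $u$ only through $u-1$, so $u-1\in Y$. ∎

### 6.3 Proof of Lemma 4.3

Call the set of wires between two consecutive rows a *layer*. We replace each original layer separately. Each new row has one pin for each original wire of that layer, and a non-pin at each end.

In the first new row, order the chains by nonincreasing left endpoint of their original wires. The regions of the first new layer are then nested.

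A *pass* consists of two further layers. Split the chains into classes 0 and 1. In the next row, place class 1 in reversed order, followed by class 0 in reversed order. Within each class, the regions of this layer are nested. In the following row, reverse the whole order, which gives a nested layer. The net effect is to put class 0 before class 1 while preserving the order within each class.

By radix sorting from the least significant bit, $\lceil\log w\rceil$ passes produce any prescribed order. Choose the order of nonincreasing right endpoints, and join the chains to these endpoints. This last layer is nested too.

Give color 3 to the first layer and to the reversing layers. Give colors 1 and 2 to the two classes of each splitting layer, and color 1 to the last layer. Over the whole board, consecutive layers share no color. Regions from nonconsecutive layers are disjoint, and regions of one layer and one color are nested. Hence each color is a forest.

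A cell meets at most two layers, so the overlap is at most $2w$. Every wire has a new pin as an endpoint, and each new pin belongs to two wires. This bounds the number of regions. ∎

### 6.4 Proof of Proposition 4.5

We assemble blocks of consecutive rows. Each block has $n$ *inlets* in its first row and $n$ *outlets* in its last row, numbered from left to right by $[n]$. Outlet $i$ is wired to inlet $i$ of the next block. Rows are numbered from 0 within each block. There are three types.

- A *plain block* has $D$ ordinary rows of $n$ pins. Pin $i$ of each row is wired to pin $i$ of the next.
- A *gate block* has $D$ rows of $n$ gates. The exit of gate $i$ is wired to the entry of gate $i$ in the next row. Inlets are entries and outlets are exits.
- A *crossing* for $\mathcal E\subseteq[n]^2$ has ordinary rows and a distinguished wire $e_{ij}$ for each $(i,j)\in\mathcal E$. When its other wires are live, a route joins inlet $i$ to outlet $j$ exactly when $(i,j)\in\mathcal E$ and $e_{ij}$ is live.

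The tester has seven blocks, in the order

$$\text{plain},\ \text{crossing},\ \text{gate},\ \text{crossing},\ \text{gate},\ \text{crossing},\ \text{plain}.$$

The three crossings use, respectively,

$$\{(n-1-a,b):b\in B_a\},\qquad[n]^2,\qquad\{(c,a):c\in C_a\}.$$

The switches are the wires $e_{bc}$ of the middle crossing.

In state $\sigma(d,a)$, let $f$ be pin $n-1-a$ of row $D-1-d$ in the first block, and let $f'$ be pin $a$ of row $d$ in the last block. In both gate blocks, rows $r<d$ have sign $1$ and rows $r\ge d$ have sign $-1$. All gates outside row $d$ are open. In row $d$, the open gates are those indexed by $B'_d$ in the first gate block and by $C'_d$ in the second.

As $(d,a)$ increases, $f$ moves left and $f'$ moves right. The gate cells of row $r$ are unselected while $d<r$, do not change while $d=r$, and are selected once $d>r$. So the selections increase.

A route from $f$ leaves the first crossing at some outlet $b\in B_a$. It passes the first gate block exactly when $b\in B'_d$, and then uses a live switch $(b,c)$. It passes the second gate block exactly when $c\in C'_d$, and can then reach $f'$ exactly when $c\in C_a$. This is condition (2). It remains to lay out the blocks.

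**Part 1.** Build each crossing from two rows of $n$ pins, joined directly by the wires $e_{ij}$. Rows of $3n+1$ nodes suffice, and there are $4D+6\le10D$ rows. The stated bounds follow.

**Part 2.** Give every row $L=22n$ nodes, in columns $0,\dots,L-1$. We use three kinds of wires:

- *straight* wires, which keep their column and give regions of $L$ cells;
- *slanted* wires, which move two columns right and give regions of $L+2$ cells;
- short wires, which move one column right and give regions of $L$ cells.

Suppose that the inlets of a block are in columns $\gamma+4i$, $i\in[n]$. A plain block keeps these columns. In row $r$ of a gate block, gate $i$ occupies columns $\gamma+r+4i$ and $\gamma+r+4i+1$, so the outlets are in columns $\gamma+n+4i$. All wires in these two types of block, and between blocks, are straight.

A crossing has rows $0,\dots,4n-3$. *Input track* $i$ has a pin in column $\gamma+4i$ of each of the rows $0,\dots,4n-4$, joined by straight wires. *Output track* $j$ has a pin in column

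$$\gamma+4(j-n+1)+2r-1$$

of each row $r=1,\dots,4n-3$, joined by slanted wires. Input and output tracks use columns of different parities, so they share no pin.

For $(i,j)\in\mathcal E$, put $h=i-j+n-1\in\{0,\dots,2n-2\}$. In row $2h+1$, output track $j$ is in column $\gamma+4i+1$. Let $e_{ij}$ be the short wire to this pin from input track $i$ in row $2h$. In even rows, all pins have columns congruent to $\gamma$ or $\gamma+3$ modulo 4. So the two nodes following the start of $e_{ij}$ are non-pins, as required.

No other wire changes track, so this block is a crossing. Its outlets are in columns $\gamma+4n-3+4j$. All its pins lie between columns $\gamma-4n+5$ and $\gamma+8n-7$.

Start with $\gamma=4n$. The three crossings then have $\gamma=4n$, $9n-3$ and $14n-6$, so all pins of the board lie between columns $5$ and $22n-13$. There are $4n+3(4n-2)<16n$ rows, which gives $N\le352n^2$.

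**Part 3.** The board of part 2 has at most $3n$ wires in each layer. Apply Lemma 4.3 with $w=3n$. Take as the new switch $(b,c)$ the first wire of the chain that replaces the old one. Keep the pins $f,f'$, the signs and the gate statuses of every state. Routes are preserved, and the selections increase for the same reasons as before. ∎

### 6.5 Proof of Proposition 4.6

#### A counting lemma

Call a $0/1$ matrix *$s$-free* if it has no all-ones submatrix with $s+1$ rows and $s+1$ columns. Let $|M|$ denote the number of ones in $M$.

Consider a monotone program and a set of switches that are allowed to vary. Fix all other coordinates of $\zeta$. Each term $g$ is then a nonincreasing function $g(X)$ of the set $X$ of varying switches that are live.

**Lemma 6.1.** Let $M$ be an $s$-free matrix with $P$ rows, where $s\ge1$, whose columns are the varying switches. Put $T_i=\{j:M_{ij}=1\}$. Suppose that for each row $i$ there are a term $F_i$ and a number $\xi_i$ such that

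$$F_i(X)<\xi_i\iff X\cap T_i\ne\varnothing .$$

Then the program has cost at least $(|M|-sP)/s^2$.

*Proof.* Let $X_i$ be the complement of $T_i$. Say that a term $g$ *separates* $(i,j)$ if $g(\{j\})<g(X_i)$. This forces $M_{ij}=1$, since otherwise $\{j\}\subseteq X_i$.

For each term $g$, choose a set $U_g$ of $s$ rows with the largest values of $g(X_i)$, and a set $W_g$ of $s$ columns with the smallest values of $g(\{j\})$. Take all rows or all columns if there are fewer than $s$. We claim that

$$g\text{ separates }(i,j)\ \Longrightarrow\ i\in U_g\text{ or }j\in W_g.\tag{3}$$

Otherwise $g$ would separate every pair in $(U_g\cup\{i\})\times(W_g\cup\{j\})$, and $M$ would not be $s$-free.

Now let $M_{ij}=1$, so that $F_i$ separates $(i,j)$. If a term $\Phi(g_1,\dots,g_r)$ separates a pair, then so does one of its arguments, because $\Phi$ is nondecreasing. We can therefore follow separating terms from $F_i$ back to a coordinate of $\zeta$. The only coordinate that separates $(i,j)$ is that of switch $j$. For this coordinate $g$, the column $j$ is the unique minimizer of $g(\{\cdot\})$, so $j\in W_g$.

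There are thus two possibilities. Either $j\in W_{F_i}$, which accounts for at most $sP$ pairs. Or the chain contains a term $g$ and an argument $g'$ of $g$ with $j\notin W_g$ and $j\in W_{g'}$. By (3), we then have $(i,j)\in U_g\times W_{g'}$. Each argument in the program accounts for at most $s^2$ pairs in this way. ∎

#### Choice of the data

We use a random matrix indexed by pairs. A related device appears in Sergeev (2014).

Reserve the last indices by setting

$$B_{n-1}=C_{n-1}=B'_{D-1}=C'_{D-1}=\{n-1\}.$$

Choose all the other sets independently and uniformly among the subsets of $[n-1]$. Let $M$ have rows $(d,a)\in[D-1]\times[n-1]$, columns $(b,c)\in[n-1]^2$, and a one wherever (2) holds.

The proportion of ones in $M$ has mean $1/16$ and is at most 1. It is therefore at least $1/32$ with probability at least $1/31$. On this event,

$$|M|\ge\frac{(n-1)^3(D-1)}{32}\ge\frac{n^3D}{512}.$$

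The membership indicators of the random sets form a matrix $\Gamma$ of independent fair bits. It has one row for each $a$ and each $d$, and one column for each $b$ and each $c$. Put $\nu=2n+2D$ and $\kappa=\lceil2\log\nu\rceil$, so that $s=\kappa^2$. The probability that $\Gamma$ has a $\kappa\times\kappa$ all-ones submatrix is at most

$$\binom\nu\kappa^2\,2^{-\kappa^2}\le\frac1{(\kappa!)^2}<\frac1{31}.$$

So we can fix data for which $|M|\ge n^3D/512$ and $\Gamma$ has no such submatrix.

For these data, $M$ is $s$-free. Indeed, more than $\kappa^2$ rows of $M$ involve at least $\kappa$ values of $a$ or at least $\kappa$ values of $d$. The same holds for columns, with $b$ and $c$. If the corresponding submatrix of $M$ were all ones, then by (2) these values would index an all-ones submatrix of $\Gamma$.

#### Choice of the path

Visit the states of the first copy in order, with nothing selected in the other copies. Leave that copy in its last state, visit the states of the second copy, and so on. Complete this increasing sequence into a path.

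Consider a program of accuracy $\Delta$ for this path. Set $\zeta_k=|R_k|$ for every additional region. Keep live all switches with $b=n-1$ or $c=n-1$, and let the other switches vary.

The bound $V^*$ is then additive over the copies. A copy not yet visited contributes zero. A finished copy contributes a constant by Proposition 4.2, because its last state always has a route through switch $(n-1,n-1)$.

Consider the time at which some copy is in state $\sigma(d,a)$, with $d<D-1$ and $a<n-1$. None of the permanently live switches satisfies (2). By Proposition 4.2, there is a constant $\tau'$ such that $V^*=\tau'$ if some varying switch of this copy is live and satisfies (2), and $V^*\ge\tau'+\Delta$ otherwise. The output of the program is below $\tau'+\Delta$ exactly in the first case.

Lemma 6.1 therefore applies to the block-diagonal matrix made of $q$ copies of $M$, which is still $s$-free. The cost is at least

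$$\frac{q\,(n^3D/512-snD)}{s^2}\ge\frac{q\,n^3D}{1024\,s^2}.\qquad∎$$

### 6.6 Proofs of Theorems 3.2 and 3.3

In each case below, the condition $n^2\ge1024s$ of Proposition 4.6 holds once $c_1$ is large enough.

**Theorem 3.2, part 1.** Take $\Delta=1$ and

$$D=n=\min\Big(\Big\lfloor\frac{H-4}{88}\Big\rfloor,\Big\lfloor\sqrt{m/704}\Big\rfloor\Big),\qquad q=\Big\lfloor\frac m{704n^2}\Big\rfloor .$$

Use $q$ copies of the second tester of Proposition 4.5, and add all missing windows of lengths $44n$ and $44n+4$. There are at most $2m$ regions, and the overlap is at most $88n+4\le H$. Proposition 4.6 gives $\mathsf C_1=\Omega(mn^2/\log^4n)$. The claim follows because $n^2=\Omega(\min(H^2,m))$ and $n\le H$.

**Theorem 3.2, part 2.** For $\Delta=1$, the third tester uses at most $c_2n^2\log n$ hypotheses, for an absolute constant $c_2$. Take the largest $n$ such that $6n\le H$ and $c_2n^2\log n\le m$. Use $q=\lfloor m/(c_2n^2\log n)\rfloor$ copies.

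The regions form three forests, number at most $m$, and have overlap at most $H$. Proposition 4.6 gives $\mathsf C_1=\Omega(mn^2/\log^5n)$. By maximality of $n$, either $n=\Omega(H)$ or $n^2=\Omega(m/\log n)$. Both cases give the claim. ∎

**Theorem 3.3.** Put $Q=m/\Delta$, $n=\lfloor\sqrt K/160\rfloor$ and $D=\lfloor Q/(80n)\rfloor$. Since $K\le Q^2$, we have $D\ge2$ and $Q/160\le nD\le Q/80$.

One copy of the first tester uses at most $80\Delta nD\le m$ hypotheses. It has at most $3n^2+Q/8\le K$ regions. Moreover $s=O(\log^2Q)$ and $n^2=\Omega(K)$, with $K\ge Q$. Proposition 4.6 gives $\mathsf C_\Delta=\Omega(KQ/\log^4Q)$. ∎

### 6.7 Proof of Theorem 3.4

**Part 1.** We use the following result of Das et al. (2022). On a planar directed graph with $n$ nodes and nonnegative weights, a sequence of $O(n)$ weight changes and distance queries, given in advance, can be processed in time $n^{3/2}\log^{O(1)}n$.

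Passing from $G_{S_{t-1}}$ to $G_{S_t}$ changes one weight. By Lemma 2.1, it suffices to check that these graphs are planar.

For two forests, put the nodes on a line. Draw the arcs of one forest as semicircles above it, and those of the other below it.

For intervals of a single length $\ell$, put node $y$ at radius $y+1$ and angle $2\pi y/\ell$. Forward and backward arcs follow a spiral, and region arcs are radial segments between consecutive turns.

**Part 2.** Discard isolated vertices. Following Alon et al. (1995), color the vertices independently and uniformly with colors in $[k]$. A given $k$-cycle receives the colors $0,\dots,k-1$ in order with probability at least $k^{-k}$.

Build a board with ordinary rows $0,\dots,k$, where row $r$ has one pin for each vertex of color $r\bmod k$. List the vertices of color 0 in opposite orders in rows $0$ and $k$. Every arc from one color to the next gives a live wire.

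For each vertex $a$ of color 0, take the state in which $f$ and $f'$ are its two pins. In the order of row $k$, these states have increasing selections. A route from $f$ to $f'$ is exactly a correctly colored $k$-cycle through $a$.

Lemma 4.3, with $\Delta=1$, turns this board into three forests on $O(E\log E)$ hypotheses, in time $O(E\log E)$ for fixed $k$. By Proposition 4.2, one curve decides whether any of the routes exists. Repeating the coloring $O(k^k)$ times gives the claim.

**Part 3.** Identify the vertices of the graph with $[n]$. Let $B_a=C_a=B'_a=C'_a$ be the neighborhood of $a$. In the second tester of Proposition 4.5, with $\Delta=1$, make switch $(b,c)$ live exactly when $bc$ is an edge. Pad to $m=704n^2$ hypotheses, and add the missing windows with $\zeta_k=|R_k|$. This takes time $O(n^2)$.

By (2), the graph has a 4-clique exactly when there is a route in state $\sigma(d,a)$ for some edge $da$. By Proposition 4.2, this can be read from one curve. ∎
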